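# The Price of Reactive Topology Switching in Large-Degree Multi-Agent Systems with Stochastic Packet Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-agent systems with Bernoulli packet loss and a switching topology can be certified by agent-sized linear matrix inequalities (LMIs). These use only the transmission probability $p$ and an interval $[\lambda_-,\lambda_+]$, of width $w$, that contains the nonzero Laplacian eigenvalues. The certificate remains valid when the topology reacts to earlier losses. We ask how much of its conservatism is due to this, measured by the worst mean-square growth rate over all admissible graphs as the number of agents grows. Against reactive switching, the LMIs become exact as $w-4\sqrt{\lambda_+}$, $\lambda_+/w$ and $p(1-p)\lambda_+$ tend to infinity, uniformly over agents of a fixed order. Against sequences fixed in advance, they overestimate the rate by a factor of at most $2+o(1)$ as $w/\sqrt{\lambda_+}\to\infty$. For every $0<p<1$, the constant 2 is sharp over agents of unrestricted order. Where both limits apply, reaction can therefore nearly double the growth rate. An example with second-order agents is stable for every network size and every pre-planned sequence, but not under reactive switching.

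## 1. Introduction

A stability test for large networks should have a cost that does not grow with the number of agents. For identical agents, Massioni and Verhaegen (2009) achieved this by reducing the network to one small system per Laplacian eigenvalue. Hespe et al. (2022) carried the idea over to Bernoulli packet loss. Hespe and Werner (2023) then showed that the resulting LMIs tolerate arbitrary switching among graphs whose nonzero eigenvalues lie in a given interval, and they assessed the conservatism by simulation.

In their model, the sequence of graphs is fixed first and the losses are drawn afterwards. We call such switching *oblivious*. Among mobile agents, however, a lost packet alters the motion, and the motion alters the neighbourhoods. We call switching *reactive* if the graph may depend on earlier losses. The LMIs cannot tell the two cases apart. For which of them is the test tight, and how much damage can reaction do?

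Both kinds of switching have been studied for general jump systems. Lutz and Stilwell (2014) give exact LMI conditions for deterministic switching, and Bolzern et al. (2016) use state-dependent switching for stabilization. Their conditions grow with the dimension of the system. For deterministic decomposable systems, Eichler et al. (2014) compare different structural restrictions on the LMI variables.

On the other hand, converse results are known for uncertainty sets that are much richer than sets of graphs. Examples are the scaled small-gain theorem of Shamma (1994) and the characterization of simultaneous contractibility by Shalit and Shamovich (2025). Neither has a stochastic term. We are not aware of a converse for the scalable test with packet loss.

The paper has two main results. Theorem 1 shows that the test is asymptotically exact for reactive switching, provided that the degrees are large, the interval is relatively narrow, and both losses and arrivals are frequent at each agent. Theorem 2 shows that it is not exact for oblivious switching: for intervals much wider than $\sqrt{\lambda_+}$, its worst-case conservatism tends to exactly 2. Section 2 sets up the problem and Section 3 states the results. Section 4 gives an example and Section 5 concludes. The longer proofs are in the appendices.

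## 2. Problem Setup

### 2.1 Notation & Definitions

The state of $N$ agents of order $n$ is a matrix $\xi\in\mathbb R^{N\times n}$ with rows $x_i^T$. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and $\|\xi\|_Q^2:=\operatorname{tr}(\xi Q\xi^T)$. The projection onto the disagreement space is $\Pi:=I-\mathbf 1\mathbf 1^T/N$, and $\xi$ is *centred* if $\Pi\xi=\xi$. We write $\operatorname{spr}$ for the spectral radius. Graphs are simple and undirected, with Laplacian $L$, degrees $d_i$ and adjacency relation $i\sim l$.

### 2.2 Switching Networks with Packet Loss

Fix $0<\lambda_-<\lambda_+$ and put $w:=\lambda_+-\lambda_-$.

**Assumption 1.** At each time the graph may be any *admissible* graph, meaning that $\lambda_-\le\lambda_m(L)\le\lambda_+$ for $2\le m\le N$.

**Assumption 2.** The pairs $(\alpha_k^{il},\alpha_k^{li})$ are independent and identically distributed over times $k$ and vertex pairs $\{i,l\}$. Each component is Bernoulli with mean $p$. The two components may be dependent.

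An *agent* is a triple $(A^d,A^c,A^p)$ of $n\times n$ matrices. As in Hespe and Werner (2023), one step of the network is
$$x_i^+=A^dx_i+\sum_{l\sim i}(\alpha^{il}A^c+A^p)(x_i-x_l).\tag{1}$$
Since $\Pi\xi^+$ depends on $\xi$ only through $\Pi\xi$, we study the disagreement $\Pi\xi$. Define
$$\sigma^2:=p(1-p),\qquad \hat A:=pA^c+A^p,\qquad A_\lambda:=A^d+\lambda\hat A,\qquad A_\pm:=A_{\lambda_\pm}.$$
Then
$$\xi^+=\bar\xi+\sum_e\zeta_e,\qquad \bar\xi:=\xi A^{dT}+L\xi\hat A^T.\tag{2}$$
For an edge $e=\{i,l\}$, the matrix $\zeta_e$ has $(\alpha^{il}-p)A^c(x_i-x_l)$ in row $i$, the analogous entry in row $l$, and zeros elsewhere. The $\zeta_e$ are independent with mean zero.

**Definition 1.** For $\xi_0=\xi$, let $U_k(\xi)$ be the maximum of $\mathbb E\|\Pi\xi_k\|^2$ over all sequences of admissible graphs. Let $V_k(\xi)$ be the maximum when the graph at each time may depend on the losses at earlier times. The *oblivious* and *reactive rates* are
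$$\rho_N^{\rm ob}:=\lim_{k\to\infty}\Big(\max_{\|\Pi\xi\|\le1}U_k(\xi)\Big)^{1/k},\qquad \rho_N^{\rm re}:=\lim_{k\to\infty}\Big(\max_{\|\Pi\xi\|\le1}V_k(\xi)\Big)^{1/k}.$$
Their upper limits as $N\to\infty$, over sizes for which an admissible graph exists, are $\rho^{\rm ob}$ and $\rho^{\rm re}$.

The limits in $k$ exist by submultiplicativity. A rate below 1 means uniform exponential mean-square stability. Both $U_k$ and $V_k$ are maxima of finitely many positive semidefinite quadratic forms. For $p\in\{0,1\}$ they coincide.

### 2.3 The Scalable Test

Let
$$\mathcal T_\lambda(Q):=A_\lambda^TQA_\lambda+2\sigma^2\lambda A^{cT}QA^c,$$
$$\rho^{\rm LMI}:=\inf\{\rho:\ \mathcal T_{\lambda_\pm}(Q)\preceq\rho Q\text{ for some }Q\succ0\}.$$
On the disagreement space, the LMIs of Hespe and Werner (2023) return a finite $H_2$ bound exactly when $\rho^{\rm LMI}<1$. The next lemma restates their second-moment computation and adds a lower bound.

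**Lemma 1.** *Let $\xi$ be centred and $Q\succeq0$. Let $u_2,\dots,u_N\perp\mathbf 1$ be orthonormal eigenvectors of $L$, and put $S:=\sum_{m\ge2}u_m^T\xi\,\mathcal T_{\lambda_m}(Q)\,\xi^Tu_m$. Then*
$$(1-2/N)\,S\le\mathbb E\|\Pi\xi^+\|_Q^2\le S.$$

*Proof.* By (2), $\mathbb E\|\xi^+\|_Q^2=\|\bar\xi\|_Q^2+2\sigma^2\operatorname{tr}(L\xi A^{cT}QA^c\xi^T)=S$. The matrix $\bar\xi$ is centred. Each $\zeta_e$ has at most two nonzero rows, so $\|\Pi\zeta_e\|_Q^2\ge(1-2/N)\|\zeta_e\|_Q^2$. ∎

The map $\lambda\mapsto\mathcal T_\lambda(Q)$ is convex, and Lemma 1 may be applied conditionally on the past. Hence
$$\rho_N^{\rm ob}\le\rho_N^{\rm re}\le\rho^{\rm LMI}.\tag{3}$$

Lower bounds on $\rho^{\rm LMI}$ come from duality. For a pair $X_\pm\succeq0$, write $X:=X_-+X_+$ and
$$\mathcal T^*(X_-,X_+):=\sum_\pm\big(A_\pm X_\pm A_\pm^T+2\sigma^2\lambda_\pm A^cX_\pm A^{cT}\big).$$

**Lemma 2.** *If $\mathcal T^*(X_-,X_+)\succeq\rho X$ and $X\ne0$, then $\rho^{\rm LMI}\ge\rho$. If $\rho=\rho^{\rm LMI}>0$, then some pair with $X\neq 0$ satisfies $\mathcal T^*(X_-,X_+)=\rho X$.*

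*Proof.* The first claim follows by taking the trace against a feasible $Q$.

For $\rho'<\rho=\rho^{\rm LMI}$, the subspace of triples $(Q,\rho'Q-\mathcal T_{\lambda_-}(Q),\rho'Q-\mathcal T_{\lambda_+}(Q))$ contains no positive definite triple. Separation gives a pair with $\operatorname{tr}X=1$ and $\mathcal T^*(X_-,X_+)\succeq\rho'X$. Letting $\rho'\uparrow\rho$ shows that the compact convex set of pairs with
$$\operatorname{tr}X=1,\qquad E:=\rho^{-1}\mathcal T^*(X_-,X_+)-X\succeq0$$
is nonempty.

The continuous map $(X_-,X_+)\mapsto(X_-+E,X_+)/(1+\operatorname{tr}E)$ preserves this set, because the new $E$ is a positive multiple of $\mathcal T^*(E,0)$. By Brouwer's theorem it has a fixed point. There $E=(\operatorname{tr}E)X$, and the first claim forces $E=0$. ∎

## 3. Conservatism Analysis

### 3.1 Reactive Switching

**Theorem 1.** *For every $n$ and $\varepsilon>0$ there is a $K$ with the following property. If*
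$$4\sqrt{\lambda_+}+K\le w\le\lambda_+/K\qquad\text{and}\qquad p(1-p)\lambda_+\ge K,$$
*then every agent of order $n$ satisfies*
$$\rho^{\rm re}\le\rho^{\rm LMI}\le(1+\varepsilon)\rho^{\rm re}.$$

*Proof.* See Appendix A. ∎

**Remark 1.** The quantity $4\sqrt{\lambda_+}$ is roughly the spectral width of a large random regular graph of degree $\lambda_+$. The constant $K$ does not depend on the agent matrices, so the theorem covers agents for which the loss term dominates $\mathcal T_\lambda$.

The test assumes that the state always lies in the two extreme eigenspaces of $L$, while packet loss scatters it over the whole spectrum. The proof shows that a reactive topology can undo this scattering. It builds graphs that have the scattered states as extreme eigenvectors. These states need not be Gaussian, even at large degree, so the graphs are adapted to their distribution.

### 3.2 Oblivious Switching

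**Theorem 2.**

*(a) If $w>6\sqrt{\lambda_+}$, then for every $p$ and every agent of any order,*
$$\rho^{\rm LMI}\le\kappa^2\rho^{\rm ob},\qquad \kappa:=\frac{\sqrt2\,w}{w-6\sqrt{\lambda_+}}.$$

*(b) For every $\varepsilon>0$ there are $n$ and $\delta_0>0$ with the following property. Whenever $\sqrt{\lambda_+}\le\delta_0w$ and $0<p<1$, some agent of order $n$ satisfies*
$$\rho^{\rm LMI}>(2-\varepsilon)\sup_N\rho_N^{\rm ob}.$$

*Proof.* See Appendix B. ∎

Part (a) adapts the averaging argument of Blondel and Nesterov (2005). Part (b) needs an upper bound on $\rho_N^{\rm ob}$ that is better than the LMIs, and the following lemma provides one. For $0<p<1$, any matrices $A_-,A_+,R$ determine a unique agent through
$$A_{\lambda_\pm}=A_\pm,\qquad \sigma\sqrt{2\lambda_+}\,A^c=R.\tag{4}$$

**Lemma 3.** *Suppose that a matrix $Q\succ0$, a norm $|\cdot|$ on $\mathbb R^n$ and a number $\rho_0$ satisfy*
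$$A_\pm^TQA_\pm\preceq\rho_0Q,\qquad |A_\pm x|^2+|Rx|^2\le\rho_0|x|^2\quad\text{for all }x.$$
*Then there is a constant $K_0$, depending only on these data, such that the agent (4) satisfies*
$$\rho_N^{\rm ob}\le\rho_0+K_0\sqrt\delta$$
*for all $N$, all $0<p<1$ and all intervals with $\delta:=\sqrt{\lambda_+}/w\le1$.*

*Proof.* See Appendix B. ∎

The quadratic condition involves only the mean dynamics, and the norm that handles the losses need not be Euclidean. This is possible because each loss perturbs only two agents, and the perturbation initially stays concentrated on them.

**Corollary 1.** *For every $\varepsilon>0$ there is a $K$ such that the following holds if $K\sqrt{\lambda_+}\le w\le\lambda_+/K$ and $p(1-p)\lambda_+\ge K$. Every agent satisfies $\rho^{\rm re}\le(2+\varepsilon)\rho^{\rm ob}$, and some agent satisfies*
$$\sup_N\rho_N^{\rm ob}<1,\qquad\rho^{\rm re}>2-\varepsilon.$$

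*Proof.* The first claim follows from (3) and Theorem 2(a). For the second, apply Theorem 1 to the agent of Theorem 2(b), using a smaller $\varepsilon$ in both. Then rescale: multiplying an agent by $t$ multiplies all rates by $t^2$. ∎

Theorem 2(a) also has a performance version. Let $P$ be a system whose input, output and feedthrough maps are given by triples $B,C,D$ of the form (1). Define $\mathcal T^B_\lambda$, $\mathcal T^C_\lambda$ and $\mathcal T^D_\lambda$ in the same way as $\mathcal T_\lambda$. Let $\gamma^2(P)$ be the infimum of $\operatorname{tr}Z$ subject to $Q\succ0$ and
$$\mathcal T_{\lambda_\pm}(Q)+\mathcal T^C_{\lambda_\pm}(I)\prec Q,\qquad \mathcal T^B_{\lambda_\pm}(Q)+\mathcal T^D_{\lambda_\pm}(I)\prec Z.$$
Let $\|P\|_N^2$ be the supremum, over oblivious sequences, of the expected output energy summed over all unit input impulses at time 0. Inputs and outputs are projected by $\Pi$. The bound of Hespe and Werner (2023) is $\|P\|_N^2\le(N-1)\gamma^2(P)$.

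**Corollary 2.** *Let $w>6\sqrt{\lambda_+}$, and let $\kappa P$ be $P$ with all twelve coefficient matrices multiplied by $\kappa$. If $\kappa P$ has $\rho^{\rm ob}<1$, then*
$$\gamma^2(P)\le\limsup_{N\to\infty}\frac{\|\kappa P\|_N^2}{N-1}.$$

*Proof.* See Appendix B. ∎

## 4. Demonstration

The agents used for Theorem 2(b) have high order and a loss-free coupling $A^p\ne0$. Neither feature is needed for a gap. We use the matrices
$$S_-=\begin{pmatrix}1&0\\1&0\end{pmatrix},\qquad S_+=\begin{pmatrix}0&1\\0&-1\end{pmatrix},$$
a standard example of the gap between quadratic and general Lyapunov functions (Ando and Shih, 1998). With $E_-:=\operatorname{diag}(1,0)$ and $E_+:=\operatorname{diag}(0,1)$, they satisfy
$$\|S_\pm x\|_\infty\le\|x\|_\infty,\qquad S_\pm^TS_\pm\preceq2I,\qquad \sum_\pm S_\pm E_\pm S_\pm^T=2I.\tag{5}$$

Put $\Delta:=S_+-S_-$ and consider the second-order agent (4) with
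$$A_\pm=\tfrac23S_\pm,\quad R=\tfrac{2}{3\sqrt3}\Delta,\quad \lambda_\pm=d\pm d^{3/4},\quad p=\frac{6\lambda_+}{6\lambda_++w^2}.$$
This choice of $p$ gives $pA^c=\hat A$. Thus $A^p=0$, and every coupling is subject to loss.

*Oblivious switching.* Take $|x|^2:=5\|x\|_\infty^2+\|x\|_1^2$. Since $\|\Delta x\|_\infty=\|x\|_1$ and $\|\Delta x\|_1=2\|x\|_\infty$,
$$|S_\pm x|^2+\tfrac13|\Delta x|^2\le\tfrac{31}3\|x\|_\infty^2+\tfrac53\|x\|_1^2\le2|x|^2.$$
Lemma 3 with $Q=I$ gives $\sup_N\rho_N^{\rm ob}\le8/9+O(d^{-1/8})$.

*Reactive switching.* We have $\Delta^T\Delta=\Delta\Delta^T=2I$. Using $Q=I$ for the upper bound and $X_\pm=E_\pm$ in Lemma 2 for the lower bound,
$$\tfrac49\Big(2+\frac{2\lambda_-}{3\lambda_+}\Big)\le\rho^{\rm LMI}\le\tfrac49\Big(2+\tfrac23\Big)=\tfrac{32}{27}.$$
As $p(1-p)\lambda_+\sim\frac32\sqrt d$, Theorem 1 applies, and $\rho^{\rm re}\to32/27$ as $d\to\infty$.

For large $d$, this network is therefore mean-square stable for every size and every pre-planned sequence of admissible graphs. Under reactive switching, its growth rate exceeds 1 for infinitely many sizes.

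## 5. Conclusions

Under the large-degree hypotheses of Theorem 1, the scalable LMIs compute the worst growth rate of a topology that reacts to packet loss. For pre-planned switching and $w\gg\sqrt{\lambda_+}$, they can overestimate the rate by a factor approaching 2, and asymptotically by no more. Where both results apply, the gap is entirely due to reaction.

The constant $K$ in Theorem 1 comes from a compactness argument and is not explicit. We have not determined the reactive rate at small degree or for $w$ comparable to $\lambda_+$, and we do not claim that the value of the $H_2$ bound is exact.

## Appendix A. Proof of Theorem 1

For integrable random vectors in $\mathbb R^r$ with mean zero, write $b\le_{\rm cx}a$ if $\mathbb Ef(b)\le\mathbb Ef(a)$ for all convex $f$. By Strassen (1965), this holds exactly when some coupling satisfies $\mathbb E[a\mid b]=b$. The order is preserved by linear maps. A convex combination of vectors dominated by $a$ is again dominated by $a$.

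We write $\operatorname{dist}_q$ for the $q$-Wasserstein distance and define
$$c(a):=\min_{\|u\|=1}\mathbb E|u^Ta|,$$
which is 1-Lipschitz for $\operatorname{dist}_1$. A vector is *isotropic* if it has mean zero and covariance $I$. In that case $c(a)>0$.

**Lemma 4.** *Let $c(a)>0$, and let all vectors have mean zero.*

*(i) If $\|v\|_1\le c(a)/2$ almost surely, then $v\le_{\rm cx}a$.*

*(ii) Let $b\le_{\rm cx}a$ be finitely supported and let $0<\eta<1$. There is a $\tau>0$ such that $(1-\eta)b'\le_{\rm cx}a'$ whenever $\operatorname{dist}_1(a,a')\le\tau$ and $\operatorname{dist}_\infty(b,b')\le\tau$.*

*Proof.* (i) The set $\{\mathbb E[t(a)a]:|t|\le1\}$ is compact and convex, with support function $u\mapsto\mathbb E|u^Ta|$. It therefore contains the ball of radius $c:=c(a)$. Choose $t_1,\dots,t_r$ with $|t_i|\le1$ such that $\mathbb E[t_i(a)a]$ is $c$ times the $i$th unit vector. Reweight the independent coupling of $v$ and $a$ by the nonnegative density
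$$1+c^{-1}\sum_iv_i\big(t_i(a)-\mathbb Et_i(a)\big).$$
The marginals are unchanged, and now $\mathbb E[a\mid v]=v$.

(ii) Glue the couplings so that $\mathbb E[a\mid b]=b$, $\mathbb E\|a-a'\|\le\tau$ and $\|b-b'\|\le\tau$. Put $b'':=\mathbb E[a'\mid b]$, so that $b''\le_{\rm cx}a'$. If $\pi$ is the smallest atom of $b$, then $\|b''-b\|\le\tau/\pi$. Write
$$(1-\eta)b'=(1-\eta)b''+\eta v,\qquad v:=(1-\eta)(b'-b'')/\eta.$$
For small $\tau$, part (i) gives $v\le_{\rm cx}a'$. ∎

The next lemma uses the extremal norm construction of Rota and Strang (1960). Let $\langle\xi\rangle$ denote a uniformly chosen row of $\Pi\xi$.

**Lemma 5.** *For $\varrho>\rho_N^{\rm re}$, the function $V:=\sum_{k\ge0}\varrho^{-k}V_k$ is finite, homogeneous of degree two, and at least $\|\Pi\xi\|^2$. Moreover:*

*(i) $\mathbb EV(\xi^+)\le\varrho V(\xi)$ for every admissible graph.*

*(ii) $V(\xi)\le V(\xi')$ if $\langle\xi\rangle\le_{\rm cx}\langle\xi'\rangle$.*

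*Proof.* The initial claims are immediate. After any first step, a reactive law can continue optimally from $\xi^+$. Thus $\mathbb EV_k(\xi^+)\le V_{k+1}(\xi)$, which gives (i).

The function $V$ is convex and depends only on $\Pi\xi$. It is invariant under row permutations, because Assumptions 1 and 2 are invariant under relabelling. In (ii), Strassen's coupling gives a doubly stochastic matrix that maps $\Pi\xi'$ to $\Pi\xi$. By Birkhoff's theorem, this matrix is a convex combination of permutations. ∎

**Lemma 6.** *Let $H$ be a symmetric $m\times m$ matrix with nonnegative even entries and row sums $d\ge4$. Let $\theta>2\sqrt{d-1}$, and suppose that the eigenvalues of $H$ on $\mathbf 1^\perp$ lie in $[-\theta,\theta]$. For all large $\ell$ there is a simple graph on $m$ classes of $\ell$ vertices such that:*

- *each vertex of class $s$ has exactly $H_{ss'}$ neighbours in class $s'$;*
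- *all adjacency eigenvalues on $\mathbf 1^\perp$ lie in $[-\theta,\theta]$.*

*Proof.* Form the multigraph with $H_{ss'}$ edges between $s\ne s'$ and $H_{ss}/2$ loops at $s$. Lift it using one independent uniform permutation of $\{1,\dots,\ell\}$ per edge. On vectors that are constant on classes, the adjacency matrix acts as $H$. By Bordenave and Collins (2019, Theorem 2), its remaining spectrum converges in probability, in Hausdorff distance, to that of the $d$-regular tree. That spectrum is $[-2\sqrt{d-1},2\sqrt{d-1}]$.

The lift is simple whenever the multigraph on $\{1,\dots,\ell\}$ generated by all these permutations has no cycle of length 1 or 2. The two cycle counts converge to independent Poisson variables (Dumitriu et al., 2013, Theorem 11). Hence the lift is simple with probability bounded away from zero. ∎

We next describe the network at infinite degree. Let $W,M\in\mathbb R^{r\times2n}$ and $\Gamma\in\mathbb R^{r\times r}$ satisfy
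$$WW^T=I,\qquad MM^T+2\Gamma\Gamma^T=I.\tag{6}$$
For a square-integrable $y\in\mathbb R^{2n}$ with mean zero, put
$$\Psi(y):=My+\Gamma W\big(gy+\operatorname{Cov}(y)^{1/2}h\big),$$
where $g\in\mathbb R$ and $h\in\mathbb R^{2n}$ are standard Gaussian, independent of each other and of $y$. The map $\Psi$ is continuous for $\operatorname{dist}_2$. By (6), it takes isotropic vectors to isotropic vectors.

**Lemma 7.** *For $0<\eta<1$ and $T\ge1$ there are isotropic $y_0,\dots,y_T\in\mathbb R^{2n}$, each uniform on a finite list, such that*
$$(1-\eta)Wy_{t+1}\le_{\rm cx}\Psi(y_t)\quad(t<T),\qquad \tfrac1{5r}Wy_0\le_{\rm cx}Wy_T.$$

*Proof.* Let $\omega$ denote a fresh vector of independent uniform signs. For isotropic $x\in\mathbb R^r$, the vector
$$\Lambda(x):=W^Tx+(I-W^TW)\omega$$
is isotropic, and $W\Lambda(x)=x$.

Start from a vector $x_0$ of independent signs and set $x_{t+1}:=\Psi(\Lambda(x_t))$. With $M_0:=MW^T$,
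$$x_{t+1}=(M_0+g_t\Gamma)x_t+v_t,\qquad v_t:=M(I-W^TW)\omega_t+\Gamma Wh_t.$$
By (6), $I-M_0M_0^T=M(I-W^TW)M^T+2\Gamma\Gamma^T$. Therefore $\operatorname{Cov}v_t\succeq\frac12(I-M_0M_0^T)$.

Averaging out the $g_t$ gives a chain $\tilde x_{t+1}=M_0\tilde x_t+v_t$ with $\tilde x_0=x_0$ and $\tilde x_t\le_{\rm cx}x_t$. By induction, $\operatorname{Cov}\tilde x_t\succeq I/2$. For a unit vector $u$, the variable $z=u^T\tilde x_T$ is a linear combination of independent signs and Gaussians, so $\mathbb Ez^4\le3(\mathbb Ez^2)^2$. Hölder's inequality gives $\mathbb E|z|\ge(\mathbb Ez^2/3)^{1/2}$. Hence, for every $T$,
$$c(x_T)\ge1/\sqrt6>2/5.\tag{7}$$

It remains to discretize. Realize an isotropic $a$ on $[0,1]$, and let $\hat a$ be its conditional expectation given a partition into equal intervals. Then
$$b:=\hat a+(I-\operatorname{Cov}\hat a)^{1/2}\omega$$
is isotropic and uniform on a finite list. As the mesh tends to zero, $\hat a\to a$ in $L^2$, so $\operatorname{dist}_2(a,b)\to0$. Also $(1-\eta)b=(1-\eta)\hat a+\eta v$, where $v$ has mean zero and tends to zero uniformly. By Lemma 4(i), $(1-\eta)b\le_{\rm cx}a$ for fine partitions.

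Put $b_0:=x_0$, and let $b_{t+1}$ be such an approximation of $\Psi(\Lambda(b_t))$. By continuity and (7), sufficiently fine partitions give $c(b_T)\ge2/5$. Since $\|b_0\|_1=r$, Lemma 4(i) gives $b_0/(5r)\le_{\rm cx}b_T$. Take $y_t:=\Lambda(b_t)$. ∎

*Proof of Theorem 1.* The first inequality is (3). Suppose that the second fails for some $n$ and $\varepsilon$. Then for each $j$ there are an interval, a loss law and an agent that satisfy the hypotheses with $K=j$ and have $\rho^{\rm LMI}>(1+\varepsilon)\rho^{\rm re}$. We often omit the index $j$.

*Step 1: rounding the interval.* Choose $q_j=k_j!\le\sqrt j$ with $k_j\to\infty$. Let $d$ be the largest multiple of $q_j$ not exceeding $(\lambda_-+\lambda_+)/2$, and let $\theta$ be the largest multiple not exceeding $d-\lambda_-$. Then $[d-\theta,d+\theta]\subset[\lambda_-,\lambda_+]$ and $\theta>w/2-2q_j$. For large $j$ we have $\theta>2\sqrt d$. Moreover,
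$$\theta/d\to0,\qquad \sigma^2d\to\infty,\qquad |\lambda_\pm-d|/\theta\to1.$$

Shrinking the interval cannot increase $\rho^{\rm re}$. It changes $\rho^{\rm LMI}$ by a factor $1+o(1)$, as we now check. The inequality $\mathcal T_\lambda(Q)\preceq\rho Q$ says that the map
$$x\mapsto(A_\lambda x,\ \sigma\sqrt{2\lambda}A^cx)$$
has gain at most $\sqrt\rho$ in the $Q$-norm. If this holds at $d\pm\theta$, the affine extrapolation of these two maps to $\lambda_\pm$ has gain at most $\sqrt\rho\,|\lambda_\pm-d|/\theta$. By concavity of $\sqrt\lambda$, the true map has no larger gain.

We may therefore assume that $\lambda_\pm=d\pm\theta$ and $\rho:=\rho^{\rm LMI}>(1+\varepsilon/2)\rho^{\rm re}$.

*Step 2: normalization.* Take $X_\pm$ with equality in Lemma 2, and write $X=FF^T$ with $F\in\mathbb R^{n\times r}$ of full column rank. Every term of $\mathcal T^*(X_-,X_+)=\rho X$ has its range inside that of $F$. Since $\sigma^2\lambda_\pm>0$, there are matrices $W_j,M_j,\Gamma_j$ with
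$$[X_-^{1/2},X_+^{1/2}]=FW_j,\qquad [A_-X_-^{1/2},A_+X_+^{1/2}]=\sqrt\rho\,FM_j,\qquad \sigma\sqrt d\,A^cF=\sqrt\rho\,F\Gamma_j.$$
They satisfy $W_jW_j^T=I$ and
$$M_jM_j^T+2\Gamma_jW_j\operatorname{diag}\big(\tfrac{\lambda_-}dI,\tfrac{\lambda_+}dI\big)W_j^T\Gamma_j^T=I.$$
They are therefore bounded. Along a subsequence, $r$ is constant and they converge to matrices $W,M,\Gamma$ that satisfy (6).

*Step 3: finite lists.* Fix $\eta$ and $T$ such that
$$(1-\eta)^5(10n)^{-2/T}\ge(1+\varepsilon/2)^{-1},$$
and take $y_0,\dots,y_T$ from Lemma 7. By Lemma 4(ii), there is a $\tau>0$ with the following property. Let $b_0',\dots,b_T'$ have mean zero and satisfy $\operatorname{dist}_\infty(b_t',Wy_t)\le\tau$. Then
$$\tfrac1{10r}b_0'\le_{\rm cx}b_T',\qquad (1-\eta)^2b_{t+1}'\le_{\rm cx}a'\tag{8}$$
for every $t<T$ and every $a'$ with mean zero and $\operatorname{dist}_1(a',\Psi(y_t))\le\tau$.

Repeat entries so that all lists have the same length $m$. The list of $y_t$ forms the rows of an $m\times2n$ matrix whose columns are orthogonal to each other and to $\mathbf 1$. Rational approximation followed by unnormalized Gram–Schmidt gives an arbitrarily close rational matrix $[Y_t^-,Y_t^+]$ with the same orthogonality. Each block has $n$ columns. Let $\hat y_{t,s}$ be its $s$th row and $\hat y_t$ a uniformly chosen row. Fix the approximation so that
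$$\operatorname{dist}_\infty(W\hat y_t,Wy_t)\le\tau/2,\qquad \operatorname{dist}_1(\Psi(\hat y_t),\Psi(y_t))\le\tau/3.$$
None of these choices depends on $j$. For large $j$, the relations (8) apply to $b_t':=W_j\hat y_t$.

*Step 4: graphs and states.* Let $P_t^\pm$ be the orthogonal projection onto the column space of $Y_t^\pm$. These matrices are rational. Put
$$H_t:=\tfrac dm\mathbf 1\mathbf 1^T+\theta(P_t^--P_t^+).$$
For large $j$, its entries are even integers because $q_j$ divides $d$ and $\theta$. They are positive because $\theta/d\to0$. Lemma 6 gives admissible graphs $\mathcal G_t$ on $N=m\ell$ vertices for all large $\ell$. The columns of $Y_t^\pm$, extended as constants on classes, are exact Laplacian eigenvectors of $\mathcal G_t$ with eigenvalue $\lambda_\pm$.

Let $s(i)$ be the class of agent $i$, and let $\xi^{(t)}$ be the centred state with rows $x_i=FW_j\hat y_{t,s(i)}$. By (2) and Step 2, one step on $\mathcal G_t$ gives exactly $x_i^+=\sqrt\rho\,Fz_i$, where
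$$z_i=M_j\hat y_{t,s(i)}+\Gamma_jW_j\frac1{\sigma\sqrt d}\sum_{l\sim i}(\alpha^{il}-p)\big(\hat y_{t,s(i)}-\hat y_{t,s(l)}\big).$$

The law of $z_i$ depends on $j$, $t$ and $s=s(i)$, but not on $\ell$. After normalization, the summands are independent and of size $O(1/(\sigma\sqrt d))\to0$. Since $(H_t)_{ss'}/d\to1/m$, their total covariance tends to $\hat y_{t,s}\hat y_{t,s}^T+\operatorname{Cov}\hat y_t$. By Lindeberg's theorem and boundedness of second moments, the average over $s$ of the laws of $z_i$ converges in $\operatorname{dist}_1$ to that of $\Psi(\hat y_t)$. Fix $j$ so large that this distance is at most $\tau/3$ for all $t$.

Now let $\ell\to\infty$. The $z_i$ take values in a fixed finite set, and $z_i,z_l$ are independent for distinct nonadjacent agents. By Chebyshev's inequality, their empirical law converges in probability to the averaged law, which has mean zero. For large $\ell$, the centred empirical law is thus within $\tau$ of $\Psi(y_t)$ with probability at least $1-\eta$. On that event, applying $\sqrt\rho\,F$ to (8) gives
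$$\big\langle(1-\eta)^2\sqrt\rho\,\xi^{(t+1)}\big\rangle\le_{\rm cx}\big\langle(\xi^{(t)})^+\big\rangle.$$

*Step 5: growth at finite size.* Let $\varrho>\rho_N^{\rm re}$. Lemma 5 gives
$$\varrho V(\xi^{(t)})\ge(1-\eta)^5\rho\,V(\xi^{(t+1)})\qquad(t<T).$$
By the first relation in (8), it also gives $V(\xi^{(T)})\ge(10r)^{-2}V(\xi^{(0)})$. Since $V(\xi^{(0)})>0$, we obtain
$$\varrho^T\ge(1-\eta)^{5T}\rho^T(10n)^{-2}.$$
Letting $\varrho\downarrow\rho_N^{\rm re}$ shows that $\rho_N^{\rm re}\ge\rho/(1+\varepsilon/2)$ for all large multiples $N$ of $m$. This contradicts Step 1. ∎

## Appendix B. Proofs of Theorem 2, Lemma 3 and Corollary 2

*Proof of Theorem 2(a).* Put
$$\delta_1:=\lceil\lambda_-+2\sqrt{\lambda_+}\rceil,\qquad \delta_2:=\lfloor\lambda_+-2\sqrt{\lambda_+}\rfloor,\qquad s:=\frac{3\sqrt{\lambda_+}}{w-6\sqrt{\lambda_+}}.$$
The hypothesis implies $\lambda_+>36$. Hence $3\le\delta_1<\delta_2$, and both $\delta_1-\lambda_-$ and $\lambda_+-\delta_2$ are at most $s(\delta_2-\delta_1)$.

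Each of $A_\pm$ is therefore a linear combination of $A_{\delta_1}$ and $A_{\delta_2}$ whose coefficients have absolute sum at most $1+2s$. Also $\lambda_\pm\le(1+s)\delta_2$. Since $\kappa^2=2(1+2s)^2$, the Cauchy–Schwarz inequality gives, for $Q\succeq0$,
$$\mathcal T_{\lambda_\pm}(Q)\preceq\kappa^2\mathcal S(Q),\qquad \mathcal S:=\tfrac12(\mathcal T_{\delta_1}+\mathcal T_{\delta_2}).\tag{9}$$
For $\varrho>\operatorname{spr}\mathcal S$, the matrix $Q=\sum_k\varrho^{-k}\mathcal S^k(I)$ satisfies $\mathcal S(Q)\preceq\varrho Q$. Thus $\rho^{\rm LMI}\le\kappa^2\operatorname{spr}\mathcal S$.

By Friedman (2008), for all large even $N$ there are $\delta_i$-regular graphs whose nontrivial adjacency eigenvalues have modulus at most $2\sqrt{\delta_i-1}+o(1)$. They are eventually admissible. At each time, pick one of the two graphs by a fair coin and relabel it uniformly at random, independently of everything else.

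After relabelling, $\mathbb Eu_mu_m^T=\Pi/(N-1)$. The nonzero Laplacian eigenvalues have mean $\delta_i':=\delta_iN/(N-1)$. Lemma 1 and convexity in $\lambda$ give
$$\mathbb E\|\Pi\xi^+\|_Q^2\ge\|\Pi\xi\|^2_{\mathcal S_N(Q)},\qquad \mathcal S_N:=\tfrac12(1-2/N)(\mathcal T_{\delta_1'}+\mathcal T_{\delta_2'}).\tag{10}$$
This random switching is an average of oblivious sequences, so $U_k(\xi)\ge\|\Pi\xi\|^2_{\mathcal S_N^k(I)}$. As $\mathcal S_N$ is a positive map, it follows that $\rho_N^{\rm ob}\ge\operatorname{spr}\mathcal S_N$. Letting $N\to\infty$ gives $\rho^{\rm ob}\ge\operatorname{spr}\mathcal S$. ∎

*Proof of Corollary 2.* The inequalities (9) and (10) hold for each of the triples $A,B,C,D$. Let $\mathcal S^A,\dots,\mathcal S^D$ denote the maps $\mathcal S$ of the scaled system $\kappa P$. By (9), they dominate the corresponding maps $\mathcal T_{\lambda_\pm}$ of $P$. By the preceding proof, $\operatorname{spr}\mathcal S^A<1$. For $\epsilon>0$, the matrices
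$$Q_\epsilon:=\sum_{k\ge0}(\mathcal S^A)^k\big(\mathcal S^C(I)+\epsilon I\big),\qquad Z_\epsilon:=\mathcal S^B(Q_\epsilon)+\mathcal S^D(I)+\epsilon I$$
are therefore feasible for $P$. Hence $\gamma^2(P)\le\operatorname{tr}Z_0$.

The Gram matrices of the projected unit impulses sum to $(N-1)I$. Under the random switching above, (10) bounds the total output energy of $\kappa P$ below by $N-1$ times the trace of $Z_0$ formed with the maps $\mathcal S_N$. This trace converges to $\operatorname{tr}Z_0$. ∎

*Proof of Lemma 3.* Below, $K$ denotes constants that depend only on the data of the lemma. Call a state *local* if it has at most two nonzero rows, and put $[\![\xi]\!]^2:=\sum_i|x_i|^2$. Let $a_k$ and $b_k$ be the least constants such that
$$U_k(\xi)\le a_k\|\Pi\xi\|_Q^2\ \text{ for all }\xi,\qquad U_k(\xi)\le b_k[\![\xi]\!]^2\ \text{ for local }\xi.$$

For an oblivious sequence, the expected squared disagreement $k$ steps after $\xi^+$ is a quadratic form in $\xi^+$. This form is bounded by $U_k$ and does not depend on the losses in the first step. The cross terms in (2) therefore vanish, and
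$$U_{k+1}(\xi)\le\max_{\mathcal G}\Big(U_k(\bar\xi)+b_k\sum_e\mathbb E[\![\zeta_e]\!]^2\Big).\tag{11}$$
This is the step that fails for reactive switching. By (4),
$$\sum_e\mathbb E[\![\zeta_e]\!]^2=\frac1{\lambda_+}\sum_{e=\{i,l\}}|R(x_i-x_l)|^2.\tag{12}$$

For centred $\xi$, we have $\|\bar\xi\|_Q^2\le\rho_0\|\xi\|_Q^2$ by convexity in $\lambda$. The sum (12) is at most $K\operatorname{tr}(\xi^TL\xi)/\lambda_+\le K\|\xi\|_Q^2$. Hence
$$a_{k+1}\le\rho_0a_k+Kb_k.\tag{13}$$

Now let $\xi$ be local. The diagonal entries of $L$ lie between $\lambda_-(1-1/N)$ and $\lambda_+$. Since Laplacian eigenvalues are at most $N$, it follows that $\lambda_--1\le d_i\le\lambda_+$. Put $\hat d_i:=\max(d_i,\lambda_-)$, and let $\xi'$ be the local state with rows $A_{\hat d_i}x_i$.

The adjacency matrix expands a local state by a factor of at most $\sqrt{2\lambda_+}$, and $\hat A=(A_+-A_-)/w$. Also $1/\lambda_+\le\delta^2\le\delta$, because $w\le\lambda_+$. Therefore $\|\bar\xi-\xi'\|\le K\delta[\![\xi]\!]$. As $\sqrt{U_k}$ is a seminorm,
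$$U_k(\bar\xi)\le(1+\delta)\,b_k[\![\xi']\!]^2+(1+\delta^{-1})K\delta^2a_k[\![\xi]\!]^2.$$

At most one edge joins the two nonzero rows. Thus (12) is at most
$$\sum_i\frac{d_i+1}{\lambda_+}|Rx_i|^2\le(1+\delta)\sum_i|Rx_i|^2.$$
Each $A_{\hat d_i}$ is a convex combination of $A_\pm$, so $|A_{\hat d_i}x_i|^2+|Rx_i|^2\le\rho_0|x_i|^2$. Inserting these bounds in (11) gives
$$b_{k+1}\le K\delta\,a_k+(1+\delta)\rho_0b_k.\tag{14}$$
The nonnegative $2\times2$ matrix of the recursion (13)–(14) has spectral radius at most $\rho_0+K_0\sqrt\delta$. This bounds the growth of $a_k$, and hence $\rho_N^{\rm ob}$. ∎

*Proof of Theorem 2(b).* Let $n=2(J+1)$ and write $x=(x^0,\dots,x^J)$ with blocks in $\mathbb R^2$. Consider the agent (4) with
$$A_\pm x:=(0,S_\pm x^0,\dots,S_\pm x^{J-1}),\qquad Rx:=(x^J,0,\dots,0).$$
By (5), the hypotheses of Lemma 3 hold with $\rho_0=1$ for
$$Q=\operatorname{diag}(I,2^{-1}I,\dots,2^{-J}I),\qquad |x|^2=\sum_i\|x^i\|_\infty^2.$$
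Hence $\sup_N\rho_N^{\rm ob}\le1+K_0\sqrt\delta$, where $K_0$ depends only on $J$.

For the lower bound on $\rho^{\rm LMI}$, put $\rho:=2^{J/(J+1)}$ and $t_i:=(2/\rho)^i$, so that $t_J=\rho$. Take
$$X_-:=\operatorname{diag}(t_0E_-,\dots,t_{J-1}E_-,0),\qquad X_+:=\operatorname{diag}(t_0E_+,\dots,t_{J-1}E_+,t_JI).$$
By (4) and (5),
$$\mathcal T^*(X_-,X_+)=\operatorname{diag}(t_JI,2t_0I,\dots,2t_{J-1}I)=\rho X.$$
Lemma 2 gives $\rho^{\rm LMI}\ge2^{J/(J+1)}$. Choosing first $J$ large and then $\delta_0$ small completes the proof. ∎
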